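# The Measurement Cost of Selecting Features by their Properties

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-features are properties of a feature that are known before it is measured. Rules based on them can select features that were never evaluated on the training set. We ask how many of the $N$ candidate features must be measured to find a nearly best rule, assuming only a bound on the scale of the features. There are $C$ categories and $2^d$ admissible feature sets, each scored by the regularized training loss of a linear classifier. For least squares, one random sample of $O(N/\log(C/d))$ features predicts all the scores to any fixed accuracy, and in the worst case no adaptive algorithm does better. For small error $\epsilon$ and ridge parameter $\lambda\gg\ln(1/\epsilon)$ we also find the leading constant: the cost is $(1+o(1))N\ln^2(1/\epsilon)/(4\lambda\ln(C/d))$. For the multi-class SVM there is no such saving. A small constant error requires measuring 99% of the features, even with two admissible sets and arbitrarily many categories. The reason is that SVM training can reconstruct a secret that is shared among the features.

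**Keywords:** feature selection, meta-features, unobserved features, unseen species, secret sharing

## 1. Introduction

In some classification problems the main expense is computing the features. A wrapper method then faces a circular difficulty: it judges a feature set by training on it, so it pays for every feature that it later discards.

Krupka, Navot and Tishby (2008) proposed describing each feature by *meta-features*, such as the size and contrast of an image patch, and learning which descriptions are good. On a task with 101 categories, their MF-PFS algorithm nearly matched recursive feature elimination while measuring about a fifth of the candidates. Their theory shows that a simple class of selection rules reduces the number of training *instances* needed. It does not count the measured *features*.

Here we determine this second cost. We do not assume that the meta-features predict the quality of individual features, and we allow arbitrary redundancy and interaction. It is not obvious that any saving is then possible, since the value of a set may lie in combinations of features that a sample rarely contains together.

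For least squares a saving is always possible when the number of categories $C$ is much larger than the number $d$ of bits needed to name a feature set. The saving is a factor of order $\log(C/d)$. We give an explicit estimator that achieves it (Theorem 3) and a lower bound for adaptive algorithms that matches it, including the leading constant in a range of the parameters (Theorem 6 and Corollary 7).

For the SVM the answer is different. Almost every feature must be measured, however many categories there are (Theorem 10). With a small constant regularization parameter, the same holds for every convex margin loss that decreases to zero.

Section 2 defines the problem and Section 3 presents the estimator. Section 4 proves the two bounds for least squares, Section 5 treats the SVM, and Section 6 discusses what remains open.

### 1.1 Related Work

If every feature is a copy of one of several orthogonal vectors, our problem is a form of species estimation (Good and Toulmin, 1956). Logarithmic savings in that setting were proved by Valiant and Valiant (2011), Orlitsky et al. (2016) and Wu and Yang (2019). We borrow three ideas from this literature: smoothing an alternating series, constructing priors with nearly equal Poisson mixtures, and the use of complex analysis and Laguerre polynomials by Polyanskiy and Wu (2019). These works estimate a single quantity from counts of repetitions. Our features need not repeat, and exponentially many sets are evaluated from one sample.

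For correlated vectors, the closest work is by Kong and Valiant (2017, 2018), who estimate spectra and explained variance from sublinear samples. The triangular Gram matrix in our algorithm is theirs. For unknown covariance, their guarantees require linear images of vectors with independent coordinates, and they deteriorate with the largest eigenvalue. Our bound has neither restriction. Extrapolation of learning curves is also studied in the preprint *How Much Is Left to Learn?* (2027). Analyses of uniformly sampled random features (Bach, 2017; Rudi and Rosasco, 2017) allow arbitrary bounded features. In our scaling they use order $N/\lambda$ features or more, which gives no saving that grows with $C$. Budgeted learning (Lizotte et al., 2003; Hazan and Koren, 2012) charges for single entries of the data, whereas we charge for whole features.

Our SVM bound uses the coset coding of Ozarow and Wyner (1984). Linear spans were related to secret sharing by Karchmer and Wigderson (1993), and codes are a standard source of query lower bounds (Ben-Sasson et al., 2005). The new step is to make a regularized SVM, with features of bounded mean square, reveal the secret through a constant change in its score.

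## 2. Framework and Notation

The training set has $m$ instances with known labels $y_i\in\{1,\dots,C\}$, and each category has $m/C$ instances. Feature $j\in\{1,\dots,N\}$ takes the value $x_{ij}$ on instance $i$. Our only assumption is
$$\frac1m\sum_i x_{ij}^2\le1 .$$
*Measuring* a feature reveals its $m$ values.

The meta-features and a class of selection rules determine a known class $\mathcal H_{fs}$ of admissible feature sets. We write $d=\log_2|\mathcal H_{fs}|\ge1$. For $\lambda>0$, the *score* of a set $F$ is
$$\mathcal E(F)=\min_{W_j\in\mathbb R^C}\ \frac1m\sum_{i=1}^m \ell\Big(\sum_{j\in F}x_{ij}W_j,\ y_i\Big)+\lambda\sum_{j\in F}\|W_j\|^2 .$$

We consider two kinds of loss. *Least squares* uses $\ell(s,y)=\|s-\mathbf e_y\|^2$. A *margin loss* is
$$\ell(s,y)=\phi\big(s_y-\max_{c\ne y}s_c\big),$$
where $\phi$ is convex and non-increasing, $\phi(0)=1$ and $\phi(\infty)=0$. The hinge $\phi(u)=(1-u)_+$ gives the multi-class SVM of Crammer and Singer (2001). In all cases $0\le\mathcal E(F)\le1$, and lower is better.

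A selection algorithm measures features, possibly adaptively and at random, and returns $\hat F\in\mathcal H_{fs}$. Its *regret* is $\mathbb E\,\mathcal E(\hat F)-\min_{F\in\mathcal H_{fs}}\mathcal E(F)$. The *measurement cost* $M(\epsilon)$ is the infimum of those $s$ for which some algorithm, on every training set, measures at most $s$ features on average and has regret at most $\epsilon$. This is the cost of choosing. Training the final classifier takes at most $|\hat F|$ more measurements.

## 3. Predicting the Score of Unmeasured Feature Sets

In this section and the next, the loss is least squares. Let $f_j=(x_{1j},\dots,x_{mj})^T/\sqrt m$, so that $\|f_j\|\le1$. Let $Y$ be the $m\times C$ matrix whose orthonormal columns $Y_c$ are the normalized indicators of the categories. For an $m\times m$ matrix $Q$, put $\langle Q\rangle=\operatorname{tr}(Y^TQY)/C$. Then $|\langle Q\rangle|\le\|Q\|$, and solving the ridge problem gives
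$$\mathcal E(F)=\big\langle\lambda(\lambda I+A_F)^{-1}\big\rangle,\qquad A_F=\sum_{j\in F}f_jf_j^T. \tag{1}$$

We will write (1) as an average of bounded functions of $A_F$ that have unbiased estimators. These come from the Bessel function
$$B(x)=\sum_{r\ge0}\frac{(-x)^r}{(r!)^2}=J_0(2\sqrt x),$$
which satisfies $|B(x)|\le1$ for $x\ge0$. Termwise integration gives
$$\int_0^\infty e^{-z\sigma}B(\sigma\tau)\,d\sigma=\frac1z\,e^{-\tau/z}\qquad(\operatorname{Re}z>0,\ \tau\ge0). \tag{2}$$
Let $E_1,E_2$ be independent standard exponential variables, and let $w_a$ be the density of $E_1E_2/a$. By (2), $\mathbb E B(tE_1)=e^{-t}$. Averaging next over $E_2$ gives
$$\int_0^\infty B(\sigma\tau)\,w_a(\tau)\,d\tau=\frac a{a+\sigma}\qquad(\sigma\ge0). \tag{3}$$
Algorithm 1 estimates the integrand in (3) and truncates the integral. Its parameter $b$ sets the accuracy.

---

**Algorithm 1** $\hat F=\text{select}(\mathcal H_{fs},\lambda,b)$

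1. Set $L=\ln(C/d)$, $a=b^2/(4L)$ and $p=a/\lambda$.
2. Draw $s\sim\mathrm{Poi}(pN)$. Draw $s$ features uniformly with replacement and measure them.
3. For each $F\in\mathcal H_{fs}$:
   - (a) Let the columns of $X$ be the drawn vectors $f_j$ with $j\in F$, in order and with repetitions. Let $T$ be the strictly lower triangular part of $X^TX$.
   - (b) Form the polynomial $P_F(\tau)=1+\sum_{r=1}^{s}\frac{(-\tau)^r}{r!}\langle XT^{r-1}X^T\rangle$.
   - (c) Set $\hat{\mathcal E}(F)=\int_0^LP_F(\tau)\,w_a(\tau)\,d\tau$.
4. Return a set that minimizes $\hat{\mathcal E}$.

---

## 4. Theoretical Analysis for Least Squares

### 4.1 Error Bounds for Algorithm 1

Fix $F$, put $\Sigma=pA_F$, and let $v_1,\dots,v_q$ be the columns of $X$. The analysis rests on the ordered product
$$R(z)=(I-zv_qv_q^T)\cdots(I-zv_1v_1^T)=\sum_{r\ge0}(-z)^rS_r .$$
This is a relaxed Kaczmarz (1937) sweep with a complex step size. Expanding the product shows that $S_0=I$ and $S_r=XT^{r-1}X^T$ for $r\ge1$.

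Regard a draw outside $F$ as the zero vector. Given $s$, the matrix $S_r$ is then a sum of $\binom sr$ products of $r$ independent factors, each with mean $A_F/N$ and norm at most one. Since $\mathbb E\binom sr=(pN)^r/r!$, we have $\mathbb ES_r=\Sigma^r/r!$. Hence, with absolute convergence,
$$\mathbb ER(z)=e^{-z\Sigma},\qquad \mathbb EP_F(\tau)=\langle B(\tau\Sigma)\rangle. \tag{4}$$

The first lemma bounds the bias and the second controls the fluctuations.

**Lemma 1** *For every $F$, $\ |\mathbb E\hat{\mathcal E}(F)-\mathcal E(F)|\le(1+b)e^{-b}$.*

**Proof** By (1), (3) and (4), $\mathcal E(F)=\int_0^\infty\mathbb EP_F(\tau)\,w_a(\tau)\,d\tau$, and $|\mathbb EP_F|\le1$. So the bias is at most
$$\Pr(E_1E_2>b^2/4)\le\Pr(E_1+E_2>b)=(1+b)e^{-b}.\qquad∎$$

**Lemma 2** *Let $z\neq0$ satisfy $|1-z|\le1$, and let $D(z)=\langle R(z)-e^{-z\Sigma}\rangle$. Then*
$$\mathbb E\exp\big(C|D(z)|^2/32\big)\le2 .$$

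**Proof** The assumption gives $|z|\le2$ and $|z|^2\le2\operatorname{Re}z$. Each factor $I-zvv^T$ is a normal matrix with eigenvalues $1$ and $1-z\|v\|^2$. The latter is a convex combination of $1$ and $1-z$, so every factor is a contraction.

Realize the sample by independent Poisson processes of rate $p$ on $[0,1]$, one for each feature. Let $R_t$ be the product of the factors that have arrived by time $t$, and put
$$Q_t=e^{-z(1-t)\Sigma},\qquad U_t=\langle Q_tR_t\rangle .$$
Then $U_1-U_0=D(z)$. If feature $j\in F$ arrives at time $t$, then $U$ jumps by
$$\xi_j=-\frac zC\,(f_j^TR_{t-}Y)(Y^TQ_tf_j).$$
Between arrivals its derivative is $-p\sum_{j\in F}\xi_j$. Since $\|f_j^TR_{t-}Y\|\le1$, we have $|\xi_j|\le2/C$ and
$$p\sum_{j\in F}|\xi_j|^2\le\frac{|z|^2}{C^2}\,p\sum_{j\in F}\|Y^TQ_tf_j\|^2=\frac{|z|^2}{C}\big\langle\Sigma e^{-2(1-t)\operatorname{Re}(z)\Sigma}\big\rangle=:h(t).$$
The function $h$ is deterministic, and $\int_0^1h\le|z|^2/(2C\operatorname{Re}z)\le1/C$.

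For complex $\theta$ with $|\theta|\le C/2$, let $Z_t=\exp\operatorname{Re}(\theta(U_t-U_0))$ and $u_j=\operatorname{Re}(\theta\xi_j)\in[-1,1]$. The process is bounded and has a finite jump rate, so
$$\frac d{dt}\mathbb EZ_t=\mathbb E\Big[Z_t\,p\sum_{j\in F}(e^{u_j}-1-u_j)\Big]\le|\theta|^2h(t)\,\mathbb EZ_t .$$
Thus $\mathbb Ee^{\operatorname{Re}(\theta D)}\le e^{|\theta|^2/C}$. For $|\theta|>C/2$ we use $|D|\le2$ instead. Together these give
$$\mathbb Ee^{\operatorname{Re}(\theta D)}\le e^{4|\theta|^2/C}\qquad\text{for all }\theta\in\mathbb C .$$
Average this over a $\theta$ whose real and imaginary parts are independent centered Gaussians of variance $C/16$. The left side becomes $\mathbb Ee^{C|D|^2/32}$ and the right side becomes $2$. ∎

These two lemmas yield our first main result.

**Theorem 3** *Let $L=\ln(C/d)$ and $0<b\le L/2$. For every class $\mathcal H_{fs}$ and every training set, Algorithm 1 measures at most $\dfrac{b^2N}{4\lambda L}$ features on average, and*
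$$\mathbb E\max_{F\in\mathcal H_{fs}}|\hat{\mathcal E}(F)-\mathcal E(F)|\le(1+6b)e^{-b}.$$
*Its regret is at most twice this bound.*

**Proof** The expected number of draws is $pN$, which is the stated cost. Define
$$V_F^2=\int_0^\infty e^{-\tau}\big(P_F(\tau)-\mathbb EP_F(\tau)\big)^2d\tau .$$
By (2) and (4), the Laplace transform of $P_F-\mathbb EP_F$ at $\omega$ is $D(1/\omega)/\omega$. Plancherel's identity on the line $\operatorname{Re}\omega=1/2$ gives
$$V_F^2=\int_{-\infty}^\infty\Big|D\Big(\frac1{1/2+iy}\Big)\Big|^2\frac{dy}{2\pi(1/4+y^2)} .$$
The measure on the right has total mass one, and $|1-1/\omega|=1$ on this line. Lemma 2 and Jensen's inequality therefore give $\mathbb Ee^{CV_F^2/32}\le2$. Summing over the class and applying Jensen's inequality again,
$$\mathbb E\max_FV_F^2\le\frac{32}C\ln2^{d+1}\le\frac{45d}C=45e^{-L}. \tag{5}$$

Next we bound the weight. Substituting $u=\sqrt{a\tau}\,e^v$ and using $\cosh v\ge1+v^2/2$,
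$$w_a(\tau)=a\int_0^\infty e^{-u-a\tau/u}\frac{du}u=a\int_{-\infty}^{\infty}e^{-2\sqrt{a\tau}\cosh v}dv\le a\sqrt\pi\,(a\tau)^{-1/4}e^{-2\sqrt{a\tau}} .$$
The function $\tau-4\sqrt{a\tau}$ is convex, so its maximum on $[0,L]$ is $\max\{0,L-2b\}=L-2b$. Since $a\le b/8$,
$$\int_0^Le^\tau w_a(\tau)^2d\tau\le2\pi a^{3/2}L^{1/2}e^{L-2b}=\pi ab\,e^{L-2b}\le\frac\pi8b^2e^{L-2b}. \tag{6}$$
By the Cauchy–Schwarz inequality, (5) and (6),
$$\mathbb E\max_F|\hat{\mathcal E}(F)-\mathbb E\hat{\mathcal E}(F)|\le\sqrt{45\pi/8}\;be^{-b}\le5be^{-b}.$$
Adding Lemma 1 proves the error bound. A minimizer of $\hat{\mathcal E}$ loses at most twice the largest error. ∎

The bound involves neither $m$ nor the correlations between features. Two examples, with $\lambda$ and the accuracy fixed, show the role of the meta-features.

1. If the selection rules have VC-dimension $d_s$, then $d\le d_s\log_2(eN/d_s)$ (Krupka et al., 2008, Lemma 6). When $C\ge N^\alpha$ and $d_s\le N^{\alpha/2}$ for a constant $\alpha>0$, the cost is $O(N/\log N)$.
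2. If the task is to choose the best of $J$ values of a meta-feature, then $d=\log_2J$. The cost is $O(N/\log C)$ even for $J=2^{\sqrt C}$.

### 4.2 A Lower Bound for Adaptive Selection

The lower bounds use the following class $\mathcal H(g,J)$, where $2\le J\le C/g$. The features are divided into $g$ *groups*, and each group into $J$ *pools* of $n'=\lfloor N/(gJ)\rfloor$ features. The meta-features are the group and pool numbers, and an admissible set consists of one pool from each group. Thus $d=g\log_2J$, and at most $N/J$ features are selected. Leftover features are unused.

We assign $C'=\lfloor C/g\rfloor$ categories to each group. In our examples each feature vanishes outside a single category of its group. For any of our losses the score then splits as $\mathcal E=\frac1C\sum_c\mathcal E_c$, where $\mathcal E_c\in[0,1]$ depends only on the selected features that are supported on category $c$. The *value* of a pool is the average of $\mathcal E_c$ over the categories of its group when that pool is selected.

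The next lemma holds for every loss, and we use it again in Section 5.

**Lemma 4** *Let $0<\gamma<1$, $\Delta>0$ and $v\in\mathbb R$, and let $1\le r\le n'$ be an integer. Suppose that $\mathcal P_{-1},\mathcal P_0,\mathcal P_1$ are distributions over pools, invariant under reordering the features, such that:*

*(i) the law of the first $r$ features under $\mathcal P_{\pm1}$ is within $\gamma/12$, in total variation, of their law under $\mathcal P_0$;*

*(ii) under $\mathcal P_\theta$, the value exceeds $v+\theta\Delta+\Delta/4$ with probability at most $\gamma/12$, and is below $v+\theta\Delta-\Delta/4$ with probability at most $\gamma/(12J)$.*

*Then, for $\mathcal H(g,J)$, we have $M(\epsilon)\ge(1-\gamma)^2gJr$ whenever $\epsilon<\gamma^2\Delta/16$.*

**Proof** Draw the groups independently. With probability $1-\gamma$ a group is *null*, meaning that all its pools have type $0$. Otherwise one uniformly chosen pool has a uniformly chosen type $\pm1$, and the others have type $0$. Given the types, draw the pools independently from the corresponding $\mathcal P_\theta$. By invariance under reordering, we may assume that the algorithm reads each pool in order.

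Suppose that it measures at most $(1-\gamma)^2gJr$ features on average. Let $q_{ij}$ be the probability, given that group $i$ is null, that it measures at most $r$ features of pool $j$ in that group. Its cost is at least $(1-\gamma)r\sum_{i,j}(1-q_{ij})$, so $\sum_{i,j}q_{ij}\ge\gamma gJ$.

Split the event defining $q_{ij}$ according to whether the pool is selected. Both parts depend on this pool only through its first $r$ features. Call it a *mistake* to select a pool of type $1$ or to reject a pool of type $-1$. By (i), the conditional probabilities of a mistake, given that this pool has type $1$ and given that it has type $-1$, sum to at least $q_{ij}-\gamma/6$.

Selecting a pool of type $1$ loses at least $\Delta/2$ in value, unless its value is unusually low or that of a fixed other pool is unusually high. Rejecting a pool of type $-1$ loses at least $\Delta/2$, unless its value is unusually high or that of some other pool is unusually low. By (ii), the exception has probability at most $\gamma/6$ in each case.

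The expected number of groups that lose at least $\Delta/2$ is therefore at least
$$\frac\gamma{2J}\sum_{i,j}\Big(q_{ij}-\frac\gamma2\Big)\ge\frac{g\gamma^2}4 .$$
Each group has weight $C'/C\ge1/(2g)$ in the score. So the average regret is at least $\gamma^2\Delta/16$. ∎

To construct the pools we need priors on how often each category is represented. For a measure $\mu$ on $[0,\infty)$, write $\mu_i=\int e^{-\sigma}\sigma^i/i!\;d\mu(\sigma)$ for its Poisson mixture.

**Lemma 5** *For every $\gamma\in(0,1)$ there is a constant $K$ with the following property. For every $L\ge2$ there are a probability measure $\mu$ and a signed measure $\nu$ on $[0,\infty)$, with $|\nu|\le\mu$, such that:*

*(a) $\int d\nu=\int\sigma\,d\nu=0$ and $\int(\sigma+\sigma^2)\,d\mu\le K/L$;*

*(b) $\sum_i\nu_i^2/\mu_i\le KLe^{-(1+\gamma)L}$;*

*(c) $\hat\nu(z):=\int e^{-z\sigma}d\nu\ge\dfrac{L}{Kz}\,e^{-(1+2\gamma)L/z}$ for all $z>0$.*

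Appendix A contains the proof.

**Theorem 6** *For every $\eta\in(0,1)$ there is a $b_0$ such that the following holds. Let $L_g=\ln(C/g)$, $b_0\le b\le L_g/2$ and $N\ge JC\max\{1,\lambda\}$. Then, for least squares and the class $\mathcal H(g,J)$,*
$$M(e^{-b})\ge(1-\eta)\,\frac{b^2N}{4L_g\max\{\lambda,\ b/\eta\}} .$$

**Proof** In this proof $L$ stands for $L_g$, and $o(1)$ denotes a quantity that tends to zero as $b_0\to\infty$, uniformly in all parameters except $\eta$. Put
$$\gamma=\frac\eta{16},\quad \lambda'=\max\Big\{\lambda,\frac b\eta\Big\},\quad a=\Big(1-\frac\eta2\Big)\frac{b^2}{4L},\quad p=\frac a{\lambda'},\quad s=(1-\gamma)pn',\quad r=\lfloor(1-\gamma)s\rfloor .$$
Then $p\le1/8$. Since $n'\ge C'\max\{1,\lambda\}/2$ and $\lambda'\le\max\{1,\lambda\}\,b/\eta$, we have
$$Ls\ge\eta bC'/20. \tag{7}$$
Also $e^L/2\le C'\le e^L$ and $L\ge2b$. In particular, $s$ and $n'$ tend to infinity.

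*The pools.* The feature of category $c$ is the vector $\sqrt{\lambda/\lambda'}\,Y_c$. By (1), a pool with $n_c$ copies of it has $\mathcal E_c=\lambda'/(\lambda'+n_c)$.

To sample from $\mathcal P_\theta$, draw independent $\sigma_c\sim\mu+\theta\nu$ for the $C'$ categories, with $\mu,\nu$ from Lemma 5. Then draw an i.i.d. sequence whose terms equal the feature of category $c$ with probability $\sigma_c/s$, and equal zero otherwise. If $\sum_c\sigma_c>s$, use a sequence of zeros instead. This exception has probability $o(1)$ by (a), (7) and Markov's inequality. Finally, draw $n^*\sim\mathrm{Poi}((1-\gamma)n')$, keep the first $\min\{n^*,n'\}$ terms, pad with zeros to length $n'$, and shuffle.

*Condition (i).* It suffices to compare the first $r$ terms of the sequences. A $\mathrm{Poi}(s)$ variable is at least $r$ with probability $1-o(1)$, so we may compare the first $\mathrm{Poi}(s)$ terms. Their counts are a sufficient statistic.

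Given the $\sigma_c$, and outside the exception, these counts are independent. They are $\mathrm{Poi}(\sigma_c)$ for category $c$ and $\mathrm{Poi}(s-\sum_c\sigma_c)$ for the zero feature. By (a) and (7), the sum $\sum_c\sigma_c$ has mean $o(s)$ and variance $o(s)$, and its mean does not depend on $\theta$. The Hellinger bound gives
$$\mathrm{TV}(\mathrm{Poi}(x),\mathrm{Poi}(y))\le|\sqrt x-\sqrt y|\le|x-y|/\sqrt y .$$
So, at a cost of $o(1)$, we may replace the count of zeros by an independent Poisson variable whose law is the same for all $\theta$.

The remaining counts are i.i.d. with law $(\mu_i+\theta\nu_i)_i$. By (b), their $\chi^2$-divergence from the case $\theta=0$ is at most
$$\big(1+KLe^{-(1+\gamma)L}\big)^{C'}-1=o(1).$$

*Condition (ii).* Define ideal counts $n_c$ that are independent $\mathrm{Poi}(\sigma_c/p)$ given the $\sigma_c$. The actual counts can be coupled to be no larger than these, and equal to them with probability $1-o(1)$. Since $\lambda'/(\lambda'+n)=\int_0^\infty e^{-u-un/\lambda'}du$, the ideal value has mean $v+\theta\Delta$, where $v$ does not depend on $\theta$ and
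$$\Delta=\int_0^\infty e^{-u}\hat\nu(z(u))\,du,\qquad z(u)=\frac{1-e^{-u/\lambda'}}p .$$
The integrand is positive by (c). For $b/2\le u\le b/2+1$ we have
$$(1-\eta/4)\frac b{2a}\le z(u)\le\frac ua .$$
Hence, for large $b$, we have $L/z(u)\ge1$ and
$$\frac{(1+2\gamma)L}{z(u)}\le\frac b2\cdot\frac{(1+\eta/8)(1-\eta/2)}{1-\eta/4}\le\frac b2-\gamma b .$$
It follows from (c) that $\Delta\ge e^{-(1-\gamma)b}/(eK)$.

The ideal value is an average of $C'$ independent variables in $[0,1]$. By Hoeffding's inequality, it deviates from its mean by more than $\Delta/4$ with probability at most $2e^{-C'\Delta^2/8}$. This is $o(1)/J$, because $C'\Delta^2\ge e^{\gamma L}/(2e^2K^2)$ and $J\le e^L$. The actual value is never below the ideal one and equals it with probability $1-o(1)$. This proves (ii).

For large $b_0$ we have $\gamma^2\Delta/16>e^{-b}$ and $gJr\ge(1-\gamma)^3pN$. Lemma 4 gives $M(e^{-b})\ge(1-\gamma)^5pN$, which implies the claim. ∎

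**Corollary 7** *Consider least squares and the class $\mathcal H(g,J)$, with $N\ge JC\max\{1,\lambda\}$.*

1. *For fixed $\lambda$ and fixed, sufficiently small $\epsilon$, we have $M(\epsilon)=\Theta(N/\ln(C/d))$ once $C/d$ is large enough.*
2. *If $\epsilon\to0$, $\epsilon\ge(d/C)^{0.49}$ and $\lambda/\ln(1/\epsilon)\to\infty$, then*
$$M(\epsilon)=(1+o(1))\,\frac{N\ln^2(1/\epsilon)}{4\lambda\ln(C/d)} .$$

*In both parts the upper bound holds for every class of size $2^d$.*

**Proof** Since $2\le J\le e^{L_g}$, we have $\ln(C/d)=L_g-\ln\log_2J=(1-o(1))L_g$ as $C/d\to\infty$. For the upper bounds, apply Theorem 3 with $2(1+6b)e^{-b}=\epsilon$. As $\epsilon\to0$ this gives $b=(1+o(1))\ln(1/\epsilon)$. For the first lower bound, apply Theorem 6 with $\eta=1/2$ and $b=b_0$. For the second, take $b=\ln(1/\epsilon)$ and an arbitrarily small $\eta$. ∎

## 5. Feature Selection for SVM

By Theorem 3, a small sample of features predicts the least squares score whenever it is an average over many categories. We now show that the SVM score can remain hidden even from a very large sample. Each category will hold a secret bit, divided into shares, with one feature for each share. The first lemma is standard coset coding (Ozarow and Wyner, 1984).

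**Lemma 8** *Let $0<\gamma\le1/4$, and let $\delta\in(0,1/2)$ have binary entropy $\gamma/8$. For all large $k$ there are nonempty sets $Z_0,Z_1\subset\{0,1\}^k$ such that:*

*(a) every word of $Z_0$ differs from every word of $Z_1$ in at least $\delta k$ places;*

*(b) for each integer $t\ge\gamma k/2$, all but a fraction $2^{1-\gamma k/4}$ of the sets of $t$ coordinates are hiding. Here a set is* hiding *if erasing it from a uniform word of $Z_0$, or of $Z_1$, leaves independent uniform bits.*

**Proof** Let $H$ be a uniformly random $l\times k$ matrix over $\mathbb F_2$, with $l=\lfloor\gamma k/4\rfloor$. Put $Z_0=\ker H$ and $Z_1=\{\mathbf z:H\mathbf z=\mathbf e_1\}$. There are at most $2^{\gamma k/8}$ words of weight at most $\delta k$, so (a) fails with probability at most $2^{\gamma k/8-l}<1/2$.

A set of coordinates is hiding if its columns span $\mathbb F_2^l$. A given set of $\lceil\gamma k/2\rceil$ columns fails to span with probability at most $2^{l-\gamma k/2}\le2^{-\gamma k/4}$. By Markov's inequality, with probability at least $1/2$ the fraction of such sets that fail is at most $2^{1-\gamma k/4}$. The same bound then holds for larger sets, and $H$ is onto. Some $H$ therefore has both properties. ∎

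Consider features supported on category $c$. Regard the instances of this category as a probability space $\Omega$. By repeating instances we can give its points any positive rational masses. Write each feature as $\sqrt C\,h_j$, so that the assumption on its scale becomes $\mathbb E_\Omega h_j^2\le1$. For a margin loss,
$$\mathcal E_c=\min_v\ \mathbb E_\Omega\,\phi\Big(\sum_jv_jh_j\Big)+\lambda\Big(1-\frac1C\Big)\|v\|^2 . \tag{8}$$
To see this, given $W$ put $v_j=\sqrt C\big(W_{jc}-\frac1{C-1}\sum_{c'\ne c}W_{jc'}\big)$. The margin is at most $\sum_jv_jh_j$, and $C\|W_j\|^2\ge(1-1/C)v_j^2$. Both are equalities when $W_j=v_j(\mathbf e_c-\mathbf 1/C)/\sqrt C$.

The next lemma shows that (8) can recover the secret.

**Lemma 9** *Let $Z_0,Z_1$ satisfy Lemma 8(a). Let $\phi$ be the hinge and $\lambda>0$ be arbitrary, or let $\phi$ be any margin loss and $\lambda\le\lambda_0(\phi,\delta)$. There are $\Gamma>0$ and an integer $\Lambda$, depending only on $\phi,\lambda,\delta$, for which the following holds.*

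*A category can be given $9(2k+1)4^k\Lambda$ background features and $2k$ shares $\psi_{j,t}$, for $1\le j\le k$ and $t\in\{0,1\}$. If $\mathcal E_c(\mathbf z)$ denotes the score of the background together with $\psi_{1,z_1},\dots,\psi_{k,z_k}$, then*
$$\min_{\mathbf z\in Z_1}\mathcal E_c(\mathbf z)-\max_{\mathbf z\in Z_0}\mathcal E_c(\mathbf z)\ge\Gamma .$$

**Proof** Let $\Omega$ consist of a point $*$ of mass $1/3$, the $2k$ pairs $(j,t)$ of mass $1/(6k)$ each, and the words of $Z_1$, of mass $\beta=1/(3|Z_1|)$ each. Let $I_\omega$ be the indicator of the point $\omega$ divided by its mass. Define
$$h_*=I_*-\sum_{\mathbf z'\in Z_1}I_{\mathbf z'},\qquad h_{j,t}=I_{(j,t)}-\sum_{\mathbf z'\in Z_1:\ z'_j\ne t}I_{\mathbf z'},\qquad \psi_{j,t}=\sqrt{6k}\,\mathbf 1_{(j,t)} .$$
The shares have mean square one. Each of the $2k+1$ functions $h$ has mean square at most $6k+3|Z_1|^2\le9\cdot4^k$. The background consists of $9\cdot4^k\Lambda$ copies of $h/(3\cdot2^k)$ for each $h$. By spreading weight equally over the copies, we obtain any coefficient $x$ on $h$ with squared weight norm $x^2/\Lambda$.

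*Suppose $\mathbf z\in Z_1$.* The set $\{*,\mathbf z\}\cup\{(j,1-z_j):j\le k\}$ has mass $1/2+\beta$. Every available feature integrates to zero over it. Jensen's inequality on this set and $\phi\ge0$ give
$$\mathcal E_c(\mathbf z)\ge(1/2+\beta)\,\phi(0)=1/2+\beta .$$

*Suppose $\mathbf z\in Z_0$.* For $\alpha,\rho>0$, consider the margin function
$$u=\frac\alpha{6k}\sum_{j,t}h_{j,t}+\rho\sum_j\Big(\frac{\psi_{j,z_j}}{\sqrt{6k}}-\frac{h_{j,z_j}}{6k}\Big)+x_*h_*,\qquad x_*=\frac{\rho\delta-\alpha}6-\beta\alpha .$$
It equals $\alpha$ at every pair $(j,t)$ and $3x_*$ at the point $*$. At a word $\mathbf z'\in Z_1$,
$$\beta\,u(\mathbf z')=-\frac\alpha6+\frac{\rho}{6k}\,|\{j:z_j\ne z'_j\}|-x_*\ \ge\ \beta\alpha ,$$
so $u(\mathbf z')\ge\alpha$. The squared norm of its weights is at most $\rho^2/6+(\alpha+\rho)^2/\Lambda$.

For the hinge, take $\alpha=1$ and $\rho=\delta/(2+2\lambda)$. Only the point $*$ incurs a loss, and (8) gives
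$$\mathcal E_c(\mathbf z)\le\frac12+\beta-\frac{\rho\delta}6+\frac{\lambda\rho^2}6+\frac{4\lambda}\Lambda\le\frac12+\beta-\frac{\rho\delta}{12}+\frac{4\lambda}\Lambda .$$
A large enough $\Lambda$ gives $\Gamma=\rho\delta/24$.

For a general $\phi$, choose $\alpha$ with $\phi(\alpha)\le1/8$, and take $\rho=5\alpha/\delta$ and $\Lambda=1$. Then $u\ge\alpha$ everywhere, so $\mathcal E_c(\mathbf z)\le1/8+2\lambda(\alpha+\rho)^2$. For $\lambda\le\lambda_0:=1/(16(\alpha+\rho)^2)$ we may take $\Gamma=1/4$. ∎

**Theorem 10** *Fix $\eta\in(0,1)$. Consider the SVM with any fixed $\lambda>0$, or any margin loss with a fixed $\lambda\le\lambda_0(\phi,\eta)$. There are constants $\epsilon>0$, $C_0$ and $\kappa$ such that, for the class $\mathcal H(g,J)$,*
$$M(\epsilon)\ge(1-\eta)N\qquad\text{whenever } C/g\ge C_0\text{ and }N\ge JC^\kappa .$$
*In particular, this holds for a choice between two feature sets ($g=1$, $J=2$).*

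**Proof** Put $\gamma=\eta/4$ and $k=\lceil4\gamma^{-2}\ln C\rceil$, and apply Lemmas 8 and 9. To sample from $\mathcal P_\theta$, let each category of the group independently choose $Z_1$ with probability $(1+\theta)/2$, and $Z_0$ otherwise. It then chooses a uniform word $\mathbf z$ from that set and contributes its background features and the $k$ shares specified by $\mathbf z$. Pad the pool with zeros and shuffle it. The number of features per category is polynomial in $C$, so they fit into the pool when $\kappa$ is large enough.

The value of the pool is an average of $C'$ independent variables in $[0,1]$, with mean $v+\theta\Delta$ for some $v$ and some $\Delta\ge\Gamma/2$. Since $J\le2C'$, Hoeffding's inequality gives condition (ii) of Lemma 4 when $C_0$ is large.

Let $r=\lfloor(1-\gamma)n'\rfloor$. For each category, the number of shares placed after position $r$ is hypergeometric with mean at least $\gamma k$. It is below $\gamma k/2$ with probability at most $e^{-\gamma^2k/2}$ (Hoeffding, 1963). Given their number, these shares form a uniformly random set of coordinates. By Lemma 8(b), they are hiding in every category except with probability
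$$C\big(e^{-\gamma^2k/2}+2^{1-\gamma k/4}\big)\le3/C .$$
This event depends only on the shuffle. Given a shuffle for which it holds, all visible bits are independent and uniform, for every $\theta$. So condition (i) holds when $C_0$ is large.

With $\epsilon=\gamma^2\Gamma/64$, Lemma 4 gives $M(\epsilon)\ge(1-\gamma)^2gJr\ge(1-\gamma)^4N\ge(1-\eta)N$. ∎

No single feature in these examples changes the score by more than $1/C$. The difficulty is therefore not that of locating one important feature.

The constant $\epsilon$ has to depend on $\eta$. Measure each feature independently with probability $1-\eta$, and select the set whose measured part has the best score. Removing features cannot lower a score, so the regret is at most the expected increase in the score of the optimal set. Divide its optimal weights on the measured features by $1-\eta$. With $\eta'=\eta/(1-\eta)$, this raises the expected penalty by at most $\eta'$ and adds noise of mean square at most $\eta'/\lambda$ to the outputs. The SVM loss is $\sqrt2$-Lipschitz, so the regret is at most $\eta'+\sqrt{2\eta'/\lambda}$.

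## 6. Summary and Discussion

We determined how many features must be measured in order to select them by their properties. For least squares, a simple selection class is enough to save measurements, and the worst-case saving is logarithmic in the number of categories per bit of selection. For the SVM, even the simplest class gives no such saving. A guarantee of large savings for SVM-based selection must therefore assume something about the data, such as the predictability of feature quality that Krupka et al. (2008) observed.

Our results concern the worst case and the regularized training loss. They do not address cross-validated accuracy, and Theorem 3 needs far more than 101 categories to be numerically informative. Algorithm 1 also saves only measurements, since it still enumerates the class.

Two questions remain. For least squares with $\lambda$ much smaller than $\ln(1/\epsilon)$, our bounds agree in their dependence on $N$, $C$ and $d$, but not on $\lambda$ and $\epsilon$. For the SVM, our construction uses polynomially many features per category, and we do not know whether a logarithmic saving returns when $N=O(C)$.

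## Appendix A. A Proof for Lemma 5

Let $\chi\ge0$ be a nonzero smooth function supported in $[1+\gamma,1+2\gamma]$, and put
$$\varphi(x)=\int\chi(t)B(xt)\,dt .$$
In polar coordinates, $\pi\varphi(|\xi|^2/4)$ is the Fourier transform of the smooth, compactly supported function $\chi(|\cdot|^2)$ on $\mathbb R^2$. So $\varphi$ is nonzero and decays faster than any power. Scale $\chi$ so that $\int_0^\infty|\varphi|=1/2$, and define
$$d\nu=L\varphi(L\sigma)\,d\sigma,\qquad \mu=|\nu|+\frac1L\cdot\frac{3\,d\sigma}{(1+\sigma)^4}+\Big(\frac12-\frac1L\Big)\delta_0 .$$
Then $\mu$ is a probability measure, $|\nu|\le\mu$, and the moment bound in (a) holds. By (2),
$$\hat\nu(z)=\frac1z\int\chi(\tau/L)\,e^{-\tau/z}\,d\tau . \tag{9}$$
This gives (c). Both $\hat\nu(z)$ and $\hat\nu'(z)$ tend to zero as $z\downarrow0$, which gives the rest of (a).

For (b) we use three facts about the Laguerre polynomials $\mathsf L_i$ (Szegő, 1975, Chapter 5):

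- They are orthonormal for the weight $e^{-\tau}$ on $[0,\infty)$.
- They satisfy $\sum_i\mathsf L_i(\tau)x^i=(1-x)^{-1}e^{-\tau x/(1-x)}$ for $|x|<1$.
- They satisfy $\mathcal D\mathsf L_i=(i+1)\mathsf L_i$, where $\mathcal D=1-\tau\partial_\tau^2-(1-\tau)\partial_\tau$ is symmetric for this weight.

Write $\chi_L(\tau)=\chi(\tau/L)$. Since $\sum_i\nu_ix^i=\hat\nu(1-x)$, equation (9) gives
$$\nu_i=\int\chi_L(\tau)\,\mathsf L_i(\tau)\,e^{-\tau}d\tau .$$
In the variable $t=\tau/L$ we have $\mathcal D=1-(t/L)\partial_t^2-(1/L-t)\partial_t$. So $\mathcal D^2\chi_L$ is bounded by a constant $K_1$ that depends only on $\chi$, and it vanishes below $(1+\gamma)L$. Bessel's inequality gives
$$\sum_i(i+1)^4\nu_i^2\le\int(\mathcal D^2\chi_L)^2e^{-\tau}d\tau\le K_1^2e^{-(1+\gamma)L}.$$
Finally, $e^{-\sigma}\sigma^i/i!$ is a probability density in $\sigma$ with mean $i+1$. Jensen's inequality applied to the middle term of $\mu$ gives $\mu_i\ge3/(L(i+2)^4)$. Therefore
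$$\sum_i\frac{\nu_i^2}{\mu_i}\le6L\sum_i(i+1)^4\nu_i^2\le6K_1^2Le^{-(1+\gamma)L}.\qquad∎$$

## Appendix B. Notation Table

| Notation | Short description | Sections |
|---|---|---|
| $N,\ m,\ C$ | numbers of features, instances and categories | 2 |
| $\mathcal H_{fs},\ d$ | admissible feature sets, and $\log_2$ of their number | 2 |
| $\mathcal E(F),\ \lambda$ | score of a feature set, and regularization parameter | 2 |
| $M(\epsilon)$ | measurements needed for regret $\epsilon$ | 2 |
| $\langle Q\rangle$ | $\operatorname{tr}(Y^TQY)/C$ | 3, 4.1 |
| $b,\ p$ | accuracy parameter and sampling rate | 3, 4 |
| $L,\ L_g$ | $\ln(C/d)$ and $\ln(C/g)$ | 3, 4 |
| $\mathcal H(g,J)$ | one of $J$ pools from each of $g$ groups | 4.2, 5 |
| $n',\ C'$ | features per pool, and categories per group | 4.2, 5 |
| $Z_0,\ Z_1,\ k$ | the two sets of code words, and their length | 5 |
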